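\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sign}{sign}

\title{Nonlinear Eigenvectors in Finitely Many Steps --\\ Balanced Graph Cuts and the Termination of the RatioDCA-Prox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jost, Setzer and Hein showed that the cluster points of their algorithm RatioDCA-prox are nonlinear eigenvectors. We prove that for all their exact relaxations of balanced graph cuts the algorithm stops at an exact eigenvector after finitely many steps, with the proximal term present and without thresholding. For the Euclidean constraint set the proximal parameters need only satisfy $\sum_k 1/(1+c^k)=\infty$, and this condition is sharp. For integer data and bounded parameters we give an explicit bound on the number of steps. Without the proximal term we obtain bounds that do not depend on the weights: $O(n^2\log n)$ steps for the ratio Cheeger cut and $O(n^3\log n)$ for the ratio cut, for every graph, hypergraph or symmetric submodular function on $n$ vertices. For the ratio Cheeger cut of an unweighted graph $O(n\log^2n)$ steps suffice.
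\end{abstract}

\section{Introduction}\label{sec:intro}

Many clustering methods start from a balanced cut criterion. Given an undirected graph with vertex set $V$, $n=|V|\ge2$, and weights $w_{ij}\ge0$, one seeks
\[
\min_{A\subset V}\frac{\cut(A,\overline A)}{\hat S(A)},\qquad \cut(A,\overline A)=\sum_{i\in A,\,j\in\overline A}w_{ij},
\]
where $\overline A=V\setminus A$ and the balancing function $\hat S$ is nonnegative and symmetric. This problem is equivalent to the minimization of a ratio of one-homogeneous functions \cite{SB10,HB10,HS11}, whose optimality condition is a nonlinear eigenproblem. The inverse power method \cite{HB10}, the RatioDCA \cite{HS11} and the steepest descent methods of \cite{BLUBa,BLUBb} were designed to solve it. Jost, Setzer and Hein \cite{JSH} unified them in the RatioDCA-prox, which has a proximal term with parameters $c^k\ge0$.

The main convergence result of \cite{JSH}, Theorem 2 there, says that every cluster point of the iterates is a nonlinear eigenvector. Convergence of the sequence is left open, as it is in \cite{BLUBa,BLUBb}. Finite termination is obtained in \cite[Theorem 5]{JSH} only for $c^k=0$, for Lovász extensions, and for a modified algorithm that thresholds every iterate. The authors point out that they cannot prove it for $c^k>0$. Among later works, \cite{CSZ15} places these methods in a cell descent framework, and \cite{TMH,LFT26} prove subsequential convergence for a generalized RatioDCA and for a dual-norm power method. For related proximal methods in fractional programming, convergence of the whole sequence is known under Kurdyka--{\L}ojasiewicz assumptions \cite{BDL22,BLT}. Shao and Yang \cite{SY24} obtain finite convergence to a local optimum for a different method, which uses another relaxation and has binary iterates.

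In Section \ref{sec:general} we show that the unmodified RatioDCA-prox stops at an exact eigenvector whenever the two functions that it does not linearize are polyhedral (Theorem \ref{th:finite}). By Section \ref{sec:relax}, this covers every relaxation of a balanced graph cut considered in \cite{JSH}. If the two linearized functions are polyhedral instead, we prove convergence of the whole sequence without a Kurdyka--{\L}ojasiewicz assumption (Theorem \ref{th:conv}). Section \ref{sec:sharp} shows that neither polyhedrality nor our condition on $c^k$ can be dropped from Theorem \ref{th:finite}.

In Section \ref{sec:count} we count the steps. For integer set functions and bounded $c^k$ their number is polynomial in $n$ and the magnitude of the data (Theorem \ref{th:integer}). A dependence on the weights is unavoidable for constant $c^k>0$. For $c^k=0$ we remove it: the inverse power method of \cite{HB10} for the ratio Cheeger cut stops after $O(n^2\log n)$ steps for arbitrary weights and after $O(n\log^2n)$ steps on unweighted graphs, and the RatioDCA for the ratio cut stops after $O(n^3\log n)$ steps (Theorem \ref{th:strong}). Throughout, the convex inner problem is solved exactly and we count outer steps. The eigenvector that is found need not give an optimal cut.

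\section{Exact Relaxations and their Subdifferentials}\label{sec:relax}

We write $\|\cdot\|$ for the Euclidean norm and $x(X)=\sum_{i\in X}x_i$ for $x\in\RR^V$ and $X\subset V$. Note that
\begin{equation}\label{eq:zerosum}
|x(X)|\le\tfrac12\|x\|_1\le\tfrac{\sqrt n}{2}\|x\|\qquad\text{if }x(V)=0 .
\end{equation}
Homogeneity always means positive homogeneity. For a convex one-homogeneous $H\colon\RR^V\to\RR$ the set $\partial H(0)$ is compact, and
\begin{equation}\label{eq:support}
H(u)=\max_{h\in\partial H(0)}\ip{h}{u},\qquad \partial H(f)=\{h\in\partial H(0)\mid\ip{h}{f}=H(f)\}.
\end{equation}
We call $H$ \emph{polyhedral} if $\partial H(0)$ is a polytope. Then there are only finitely many different sets $\partial H(f)$, and $\partial H(f)\subset\partial H(f^*)$ for all $f$ near any given $f^*$.

The \emph{level sets} of $f\in\RR^V$ are the sets $\{i\mid f_i>t\}$ other than $\emptyset$ and $V$. We have $f=(\min_if_i)\one+\sum_B\alpha_B\one_B$ with unique $\alpha_B>0$, where $B$ runs over the level sets. All set functions $\hat H$ in this paper vanish at $\emptyset$ and $V$, and the Lovász extension of $\hat H$ is
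\begin{equation}\label{eq:lovasz}
H(f)=\sum\nolimits_B\alpha_B\hat H(B).
\end{equation}
If $\hat H$ is submodular, then $H$ is convex and polyhedral, and $h\in\partial H(f)$ if and only if
\begin{equation}\label{eq:base}
h(X)\le\hat H(X)\text{ for all }X\subset V,\text{ with equality for }V\text{ and for all level sets of }f,
\end{equation}
see \cite{Bach}. If $\hat H$ is also symmetric, that is $\hat H(X)=\hat H(\overline X)$, it follows that $|h(X)|\le\hat H(X)$.

The exact relaxations of \cite{HS11} and \cite[Theorem 1]{JSH} have as numerator the total variation $\frac12\sum_{i,j}w_{ij}|f_i-f_j|$, which is the Lovász extension of the cut. The denominator $S=S_1-S_2$ is of one of two types.
\begin{enumerate}
\item $S$ is any convex, even, one-homogeneous extension of $\hat S$ that is invariant under addition of constants, and $S_2=0$.
\item $S$ is the Lovász extension of $\hat S$, and $S_1,S_2$ are the Lovász extensions of submodular functions with difference $\hat S$.
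\end{enumerate}
In both cases the numerator and $S_2$ are polyhedral. In the first case $S_1$ need not be.

\section{Termination of the RatioDCA-prox for Ratios of Non-negative Differences of Convex Functions}\label{sec:general}

Let $R_1,R_2,S_1,S_2\colon\RR^V\to\RR$ be convex and one-homogeneous, with $R=R_1-R_2\ge0$ and $S=S_1-S_2\ge0$. The function to be minimized is $F=R/S$. As in \cite{JSH}, a vector $f\ne0$ is an \emph{eigenvector} with eigenvalue $\lambda$ if
\begin{equation}\label{eq:eigen}
0\in\partial R_1(f)-\partial R_2(f)-\lambda\big(\partial S_1(f)-\partial S_2(f)\big).
\end{equation}

\subsection{The algorithm}

The constraint set is $\{G\le1\}$, where $G$ is convex, one-homogeneous and positive away from $0$. In \cite{JSH} the function $G$ may be $p$-homogeneous with $p\ge1$. Replacing it by $G^{1/p}$ and $c^k$ by $pc^k$ does not change the iteration, so we lose nothing by taking $p=1$.

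\medskip
\noindent\textbf{RatioDCA-prox \cite{JSH}.} Start from $f^0$ with $G(f^0)=1$ and $S(f^0)>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $\lambda^k=F(f^k)$, choose any $r^k\in\partial R_2(f^k)$, $s^k\in\partial S_1(f^k)$, $g^k\in\partial G(f^k)$, and put
\[
\Psi_k(u)=R_1(u)+\lambda^kS_2(u)-\ip{r^k+\lambda^ks^k}{u},\qquad\Phi_k(u)=\Psi_k(u)-c^k\ip{g^k}{u}.
\]
\item If $f^k$ minimizes $\Phi_k$ on $\{G\le1\}$, stop. Otherwise let $f^{k+1}$ be any minimizer.
\end{enumerate}
The passage from $f^k$ to $f^{k+1}$ is called \emph{step} $k$. By \eqref{eq:support} we have $\Psi_k\ge R-\lambda^kS$ and $\Psi_k(f^k)=0$. We call $G$ and $(c^k)$ \emph{admissible} if one of the following holds:
\begin{itemize}
\item[(A1)] $c^k=0$ for all $k$;
\item[(A2)] $G$ is differentiable away from $0$ and $(c^k)$ is bounded;
\item[(A3)] $G^2$ has a Lipschitz continuous gradient and $\sum_k1/(1+c^k)=\infty$.
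\end{itemize}
The RatioDCA satisfies (A1). The method of \cite{BLUBa} and the experiments of \cite{JSH} use the Euclidean ball and $c^k$ proportional to $\lambda^k$, so they satisfy (A2).

\subsection{Monotony and the residual}

The first lemma contains the monotonicity result of \cite[Proposition 1]{JSH}. It also provides a residual $e^k$, on which all later arguments rest.

\begin{lemma}\label{le:step}
Let $\mu^k=-\min_{G(u)\le1}\Phi_k(u)$.
\begin{enumerate}
\item If the algorithm stops at $f^k$ and the parameters are admissible, then $f^k$ is an eigenvector with eigenvalue $\lambda^k$.
\item If it does not stop at $f^k$, then $\mu^k>c^k$, $\lambda^k>0$, $G(f^{k+1})=1$, $S(f^{k+1})>0$, and for some $\tilde g^k\in\partial G(f^{k+1})$
\begin{equation}\label{eq:res}
e^k:=\mu^k\tilde g^k-c^kg^k\in-\partial\Psi_k(f^{k+1}).
\end{equation}
With $\beta_k:=1-\ip{g^k}{f^{k+1}}\ge0$ we have
\begin{equation}\label{eq:descent}
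0<d_k:=\ip{e^k}{f^{k+1}}=\mu^k-c^k+c^k\beta_k\le(\lambda^k-\lambda^{k+1})S(f^{k+1}).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity $\Phi_k+\mu^kG\ge0$ on $\RR^V$, and $\Phi_k(f^k)=-c^k$. If the algorithm stops, then $\mu^k=c^k$ and $f^k$ minimizes $\Phi_k+c^kG$. Hence $0\in\partial\Psi_k(f^k)+c^k(\partial G(f^k)-g^k)$. The last term vanishes for admissible parameters, which gives \eqref{eq:eigen}.

Otherwise $\mu^k>c^k\ge0$. The minimum is negative, so $G(f^{k+1})=1$. Thus $f^{k+1}$ minimizes $\Phi_k+\mu^kG$, which gives \eqref{eq:res}. By \eqref{eq:support}, $\beta_k\ge0$ and
\[
0<\mu^k-c^k+c^k\beta_k=d_k=-\Psi_k(f^{k+1})\le\lambda^kS(f^{k+1})-R(f^{k+1}).
\]
As $R\ge0$, the remaining claims follow.
\end{proof}

We will often use that \eqref{eq:res} and \eqref{eq:support} imply
\begin{equation}\label{eq:test}
\ip{e^k}{u}\ge-\Psi_k(u)\qquad\text{for all }u\in\RR^V.
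\end{equation}

\begin{lemma}\label{le:res}
If the parameters are admissible and the algorithm does not stop, then $\sum_kd_k<\infty$ and $\liminf_k\|e^k\|=0$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:descent}, as $S$ is bounded on $\{G=1\}$. The subgradients of $G$ are bounded, so for some constant $C$
\[
\|e^k\|\le Cd_k+c^k\|\tilde g^k-g^k\|.
\]
This settles (A1). In the other two cases $\tilde g^k=\nabla G(f^{k+1})$, and $\nabla G$ is continuous away from $0$.

Under (A2), pass to a subsequence with $c^k\to c$, $f^k\to f$ and $f^{k+1}\to f'$. If $c=0$ we are done. Otherwise $\beta_k\to0$ by \eqref{eq:descent}, so $\ip{\nabla G(f)}{f'}=1=G(f')$. By \eqref{eq:support} this means $\nabla G(f)=\nabla G(f')$, and again $e^k\to0$ along the subsequence.

Under (A3), let $\ell$ be a Lipschitz constant of $\nabla H$, where $H=G^2/2$. Then
\[
\|\nabla H(y)-\nabla H(x)\|^2\le2\ell\big(H(y)-H(x)-\ip{\nabla H(x)}{y-x}\big)
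\]
by \cite[Theorem 2.1.5]{Nes}. For $x=f^k$ and $y=f^{k+1}$ this reads $\|\tilde g^k-g^k\|^2\le2\ell\beta_k$. Since $c^k\beta_k\le d_k$ and $d_k$ is bounded, $\|e^k\|^2\le C'(1+c^k)d_k$. Hence $\sum_k\|e^k\|^2/(1+c^k)<\infty$, and the claim follows.
\end{proof}

\subsection{Nonlinear eigenvectors in finitely many steps}

Finite termination is classical for the DC algorithm on polyhedral problems \cite{PL97} and for the proximal point method on polyhedral convex functions \cite{Roc76,Fer91}. From the latter we take the idea that a small residual identifies a face. In our situation $\lambda^k$ changes in every step and the linearizations range over a continuum, so we compare a single iterate with a limit of linearizations.

\begin{theorem}\label{th:finite}
Let $R_1$ and $S_2$ be polyhedral, let $R_2$ and $S_1$ be arbitrary convex one-homogeneous functions, and let the parameters be admissible. Then for every initialization and every choice of subgradients and minimizers the RatioDCA-prox stops after finitely many steps. Its last iterate $f^K$ is an eigenvector with eigenvalue $F(f^K)\le F(f^0)$.
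\end{theorem}

\begin{proof}
Suppose that it does not stop. Then $\lambda^k$ decreases strictly to some $\lambda^*\ge0$. By Lemma \ref{le:res}, compactness and polyhedrality, there is an infinite set $J$ of indices along which $e^k\to0$, $r^k\to r\in\partial R_2(0)$ and $s^k\to s\in\partial S_1(0)$, and on which the sets
\[
Q=\partial R_1(f^{k+1}),\qquad Q'=\partial S_2(f^{k+1})
\]
do not depend on $k$. For $k\in J$, \eqref{eq:res} says that $r^k+\lambda^ks^k-e^k\in Q+\lambda^kQ'$. As $Q$ and $Q'$ are compact,
\[
r+\lambda^*s\in Q+\lambda^*Q'.
\]
Now fix one $k\in J$ and take the inner product with $u=f^{k+1}$. By \eqref{eq:support},
\[
R_1(u)+\lambda^*S_2(u)=\ip{r+\lambda^*s}{u}\le R_2(u)+\lambda^*S_1(u).
\]
Since $S(u)>0$, this gives $\lambda^{k+1}\le\lambda^*$, a contradiction. The last claim follows from Lemma \ref{le:step}.
\end{proof}

\begin{corollary}
For every weighted graph, every balancing function and both types of relaxation in Section \ref{sec:relax}, the RatioDCA-prox with admissible parameters stops at an eigenvector. In particular, so does the steepest descent method of \cite{BLUBa}, for every step size.
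\end{corollary}

If the other two functions are polyhedral, the iterates still converge. The proof is a local version of the quasi-Fejér argument, see \cite{Com01}.

\begin{theorem}\label{th:conv}
Let $R_2$ and $S_1$ be polyhedral, and let $R_1$ and $S_2$ be arbitrary convex one-homogeneous functions. Let $G=\|\cdot\|$, $c^k\ge\gamma>0$ and $\sum_k1/c^k=\infty$. Then the RatioDCA-prox stops at an eigenvector, or the whole sequence $f^k$ converges to an eigenvector with eigenvalue $\lambda^*=\lim_k\lambda^k$.
\end{theorem}

\begin{proof}
Condition (A3) holds. Suppose that the algorithm does not stop, and let $f^*$ be a cluster point. Then $R(f^*)=\lambda^*S(f^*)$. Put $x_k=1-\ip{f^k}{f^*}=\frac12\|f^k-f^*\|^2$. By polyhedrality there is an $\eta_0>0$ such that $x_k<\eta_0$ implies $r^k\in\partial R_2(f^*)$ and $s^k\in\partial S_1(f^*)$. For such $k$ we have $\Psi_k(f^*)=(\lambda^*-\lambda^k)S(f^*)\le0$. Since $e^k=\mu^kf^{k+1}-c^kf^k$, \eqref{eq:test} gives $\mu^k(1-x_{k+1})\ge c^k(1-x_k)$. Therefore
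\[
x_{k+1}\le x_k+\frac{\mu^k-c^k}{\mu^k}\le x_k+\frac{d_k}{\gamma}\qquad\text{whenever }x_k<\eta_0.
\]
Given $0<\eta\le\eta_0$, choose $j$ with $x_j+\sum_{k\ge j}d_k/\gamma<\eta$. By induction $x_k<\eta$ for all $k\ge j$. Thus $f^k\to f^*$. Finally, pass to the limit in \eqref{eq:res} along a subsequence with $e^k\to0$. The subdifferentials are bounded and have closed graphs, so we obtain \eqref{eq:eigen}.
\end{proof}

\subsection{Necessity of the assumptions}\label{sec:sharp}

A graph with three vertices shows that the divergence condition in (A3) is sharp.

\begin{proposition}\label{pr:path}
Consider the path with weights $w_{12}=a>0$ and $w_{23}=a+\eta$, where $\eta>0$, and the Lovász extension of $\hat S(A)=\min\{|A|,|\overline A|\}$. Let $R_2=S_2=0$, $G=\|\cdot\|$, $c^k>0$ and $f^0=(1,0,-1)/\sqrt2$. If $\eta\sum_{j<k}1/c^j\le1/3$, the RatioDCA-prox makes more than $k$ steps. If $\eta\sum_{j=0}^\infty1/c^j\le1/3$, its iterates converge to a vector that is not an eigenvector.
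\end{proposition}

\begin{proof}
On the open cone $U=\{f_1>f_2>f_3\}$ the functions $R$ and $S(f)=f_1-f_3$ are linear, $a<F<a+\eta$, and
\[
v(\lambda):=\lambda\nabla S-\nabla R=(\lambda-a,\,-\eta,\,a+\eta-\lambda)\ne0 .
\]
So $U$ contains no eigenvector. Let $f^k\in U$ and $h=c^kf^k+v(\lambda^k)$. As $v(\lambda^k)\perp f^k$ and $\|v(\lambda^k)\|\le\sqrt2\eta$, the angle between $h$ and $f^k$ is positive and at most $\sqrt2\eta/c^k$. Moreover $\Phi_k\ge-\ip{h}{\cdot}$, with equality on $U$. If $h\in U$, the unique minimizer is therefore $f^{k+1}=h/\|h\|\ne f^k$. The cone $U$ contains all vectors whose angle with $f^0$ is less than $\pi/6$, and $\sqrt2/3<\pi/6$. Both claims follow by induction and summation of the angles.
\end{proof}

Thus Theorem \ref{th:finite} fails for every positive sequence with $\sum_k1/(1+c^k)<\infty$. So does the eigenvector property of cluster points, which means that \cite[Theorem 2]{JSH} has to be read with a restriction on the growth of $c^k$. For constant $c^k=c>0$ the example needs at least $c/(3\eta)$ steps, so no bound can be independent of the weights.

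Next we show that for $S_2=0$ the polyhedral functions $R_1$ are exactly those for which the conclusion of Theorem \ref{th:finite} always holds.

\begin{proposition}\label{pr:converse}
If $R_1$ is not polyhedral, there are a linear $R_2$, a polyhedral $S_1$ and an $f^0$ such that the RatioDCA-prox with $S_2=0$, $c^k=0$ and $G=\|\cdot\|$ never stops.
\end{proposition}

\begin{proof}
A compact convex set $Q$ is a polytope if $\cone(Q-y)$ is closed for every $y\in Q$ \cite{Klee}.\footnote{This follows by induction on the dimension. The cone $T=\cone(Q-y)$ inherits the hypothesis, since $\cone(T-w)=\cone(Q-y-tw)$ for $w\in T$ and small $t>0$. So does a compact base of $T$ modulo its lineality space. Hence $T$ is finitely generated, $Q$ agrees with $y+T$ near $y$, and the extreme points of $Q$ cannot accumulate at $y$.} For $Q=\partial R_1(0)$ we can therefore choose $y\in Q$ and a vector $w$ that lies in the closure $T$ of $\cone(Q-y)$ but not in $\cone(Q-y)$. Then $w$ is a boundary point of $T$, so the polar cone $T^\circ$ contains a vector $v\ne0$ with $v\perp w$. Put
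\[
R_2=\ip{y}{\cdot},\qquad z=w+v,\qquad S_1=|\ip{z}{\cdot}|,\qquad f^0=w/\|w\|.
\]
The function $R$ is nonnegative and vanishes exactly on $T^\circ$. In particular $\lambda^0>0$, and also $\ip{z}{f^0}>0$.

Suppose that $\lambda^k>0$ and $\ip{z}{f^k}>0$. Then $\Psi_k=R-\lambda^k\ip{z}{\cdot}$ is negative at $v$. So the algorithm does not stop, and $\ip{z}{f^{k+1}}>0$. By \eqref{eq:res}, $q=\lambda^kz-e^k$ lies in $\partial R(f^{k+1})\subset Q-y$, where $e^k=\mu^kf^{k+1}$. If $\lambda^{k+1}=0$, then $e^k\in T^\circ$ and $\ip{q}{e^k}=R(e^k)=0$. Thus $q+e^k$ and $\lambda^kw+\lambda^kv$ are both the Moreau decomposition of $\lambda^kz$ with respect to $T$ and $T^\circ$. Its uniqueness gives $\lambda^kw=q\in Q-y$, contrary to the choice of $w$. Hence $\lambda^{k+1}>0$ and the induction continues.
\end{proof}

\section{The Number of Steps for Ratios of Lovász Extensions -- Application to Balanced Graph Cuts}\label{sec:count}

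From now on $G=\|\cdot\|$, and $R_1,R_2,S_1,S_2$ are Lovász extensions of submodular functions. We write $\hat R(X)=R(\one_X)$ and $\hat S(X)=S(\one_X)$. The parameters $c^k$ will be bounded, so the number $K$ of steps is finite by Theorem \ref{th:finite}. We first bound $K$ in the presence of the proximal term, and then prove much stronger bounds for two standard criteria when $c^k=0$.

\subsection{The RatioDCA-prox for integer set functions}

Unless $\lambda^k$ passes a fraction with small denominator, two level sets certify that the residual is large.

\begin{theorem}\label{th:integer}
Let $\hat R$ and $\hat S$ be integer valued, $\hat S\le M$ and $c^k\le c$. Put $L=\max_{\|f\|\le1}S(f)$, so that $L\le\sqrt2M$. Then for every choice of subgradients
\[
K\le2+2\lambda^0M^2+\lambda^0LM\sqrt n\,\big(1+2cM\sqrt n\big).
\]
\end{theorem}

\begin{proof}
The interval $[0,\lambda^0]$ contains at most $1+\lambda^0M^2$ fractions with denominator at most $M$. Each lies in at most two of the intervals $[\lambda^{k+1},\lambda^k]$. Consider a step $k$ whose interval contains none of them.

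By \eqref{eq:lovasz}, $\sum_B\alpha_B(\hat R(B)-\lambda^k\hat S(B))=0$, where the sum runs over the level sets of $f^k$. Some of them have $\hat S(B)>0$, and their terms are nonzero. So $f^k$ has a level set $A$ with $\hat R(A)<\lambda^k\hat S(A)$. Likewise $f^{k+1}$ has a level set $B$ with $\hat R(B)>\lambda^{k+1}\hat S(B)$, and by the choice of $k$ even $\hat R(B)>\lambda^k\hat S(B)$. From \eqref{eq:base}, \eqref{eq:res} and \eqref{eq:test} we get
\begin{align*}
e^k(A)&\ge-\Psi_k(\one_A)=\lambda^k\hat S(A)-\hat R(A)>0,\\
-e^k(B)&=\Psi_k(\one_B)\ge\hat R(B)-\lambda^k\hat S(B)>0 .
\end{align*}
Multiply these by $\hat S(B)\ge0$ and $\hat S(A)>0$, respectively, and add them. With \eqref{eq:zerosum} this gives
\[
M\sqrt n\,\|e^k\|\ge\hat S(B)e^k(A)-\hat S(A)e^k(B)\ge\hat R(B)\hat S(A)-\hat R(A)\hat S(B)>0 .
\]
The last difference is an integer, hence at least $1$. Splitting $e^k=\mu^kf^{k+1}-c^kf^k$ into its components along and orthogonal to $f^{k+1}$, we find
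\[
\|e^k\|^2=d_k^2+(c^k)^2\big(1-(1-\beta_k)^2\big)\le d_k^2+2c^kd_k\le d_k(\|e^k\|+2c).
\]
Thus $1/d_k\le M\sqrt n+2cM^2n$. The claim follows, since $\sum_kd_k\le L\lambda^0$ by \eqref{eq:descent}.
\end{proof}

The bound is polynomial in $n$ and $c$ when the edge weights and the values of $\hat S$ are polynomially bounded integers. This includes normalized cuts and balancing functions that are not submodular.

\subsection{Level sets of the RatioDCA}\label{sec:level}

For the rest of the paper $c^k=0$, $R_2=S_2=0$, and $\hat R$ is any symmetric submodular function with real values. Examples are the cut functions of weighted graphs and of hypergraphs \cite{HSJR13}. We treat two balancing functions, with their usual subgradients.

For the \emph{ratio cut} $\hat S(A)=|A||\overline A|$. We take $s^k_i=\sum_j\sign(f^k_i-f^k_j)$ with $\sign(0)=0$, and set $M=n^2/2$.

For the \emph{ratio Cheeger cut} $\hat S(A)=\min\{|A|,|\overline A|\}$, and we set $M=n/2$. Let $P_k$, $N_k$ and $Z_k$ be the sets on which $f^k$ is larger than, smaller than and equal to the midpoint of its interval of medians. Either $Z_k=\emptyset$ and $|P_k|=|N_k|=n/2$, or $|P_k|,|N_k|<n/2$. We take
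\[
s^k=\one_{P_k}-\one_{N_k}+\theta_k\one_{Z_k},\qquad\theta_k=\frac{|N_k|-|P_k|}{|Z_k|}\in(-1,1),
\]
with $\theta_k=0$ if $Z_k=\emptyset$. For graphs this is the inverse power method of \cite{HB10}.

In both cases $s^k_i$ is a nondecreasing function of $f^k_i$, and
\[
\hat S\le M,\qquad\|s^k\|\le2M/\sqrt n,\qquad1\le M\le n^2/2 .
\]
We measure progress by the relative decrease $t_k=1-\lambda^{k+1}/\lambda^k\in(0,1]$ for $0\le k<K$, and put $t_{-1}=t_K=1$.

\begin{lemma}\label{le:level}
Let $0\le k<K$, let $X\subset V$ and let $B$ be a level set of $f^{k+1}$. Then:
\begin{itemize}
\item[(a)] $\hat R(X)\ge\lambda^k\big(|s^k(X)|-Mt_k\big)$;
\item[(b)] $\hat R(B)<\lambda^ks^k(B)\le\lambda^k\hat S(B)$;
\item[(c)] $\hat S(B)-s^k(B)\le M(t_k+t_{k+1})$;
\item[(d)] the interval $[\lambda^{k+1},\lambda^k)$ contains a value of $\hat R/\hat S$;
\item[(e)] if $k+1<K$, then $s^k$, $s^{k+1}$ and $s^{k+2}$ are not all equal.
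\end{itemize}
\end{lemma}

\begin{proof}
We have $e^k=d_kf^{k+1}$ and $q:=\lambda^ks^k-e^k\in\partial R(f^{k+1})$. In particular $e^k(V)=0$. By \eqref{eq:descent},
\begin{equation}\label{eq:ek}
\|e^k\|=d_k\le(\lambda^k-\lambda^{k+1})\|s^{k+1}\|.
\end{equation}
So $|e^k(X)|\le\lambda^kMt_k$ by \eqref{eq:zerosum}, and (a) follows from $|q(X)|\le\hat R(X)$. The set $B$ is a level set of the vector $e^k$, whose sum is zero, so $e^k(B)>0$. Together with $q(B)=\hat R(B)$ this gives (b).

If $k=K-1$, then (c) holds because $s^k(B)>0$ and $t_K=1$. Otherwise we combine (b) with (a) for step $k+1$, where $s^{k+1}(B)=\hat S(B)$:
\[
s^k(B)>(1-t_k)\big(\hat S(B)-Mt_{k+1}\big)\ge\hat S(B)-M(t_k+t_{k+1}).
\]
By \eqref{eq:lovasz}, $\lambda^{k+1}$ is a weighted mean of the ratios $\hat R/\hat S$ of the level sets of $f^{k+1}$. By (b) the largest of these ratios proves (d).

For (e), suppose that all three vectors equal $s$. Then $s\ne0$, $s(V)=0$, and every level set of $s$ is a level set of $f^{k+2}$. By \eqref{eq:lovasz} and (b) for step $k+1$ we get $R(s)<\lambda^{k+1}\|s\|^2$. But \eqref{eq:test} and \eqref{eq:ek} give
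\[
\lambda^k\|s\|^2-R(s)\le\ip{e^k}{s}\le(\lambda^k-\lambda^{k+1})\|s\|^2,
\]
that is $R(s)\ge\lambda^{k+1}\|s\|^2$.
\end{proof}

We call step $k$ \emph{quiet} if $M(t_{k-1}+t_k+t_{k+1})\le1/8$. For an interval $I$ of consecutive steps let
\[
\tau(I)=1+\sum_{k\in I}t_k .
\]
Then $I$ contains $O(M\tau(I))$ steps that are not quiet. Here and below all implied constants are absolute.

\subsection{The scales of a symmetric submodular function}

The total relative decrease can be bounded because $\hat R$ takes values on only $n-1$ scales. Counting scales is a standard way to obtain weight-independent bounds in fractional optimization, see \cite{Rad92}. The next lemma combines the approximation of submodular functions by cut functions from \cite{DDSSS} with a maximum spanning tree.

\begin{lemma}\label{le:tree}
There is a tree on $V$ with edge weights $\kappa_\varepsilon\ge0$ such that for every $\emptyset\ne X\subsetneq V$ some tree edge $\varepsilon$ between $X$ and $\overline X$ satisfies $\kappa_\varepsilon\le\hat R(X)\le n^2\kappa_\varepsilon$.
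\end{lemma}

\begin{proof}
For $i\ne j$ let $A_{ij}$ minimize $\hat R$ among the sets that contain $i$ but not $j$, and put $\kappa_{ij}=\hat R(A_{ij})=\kappa_{ji}$. We have $X=\bigcup_{i\in X}\bigcap_{j\notin X}A_{ij}$. A nonnegative submodular function is subadditive under unions and under intersections, so
\[
\max_{i\in X,\,j\notin X}\kappa_{ij}\le\hat R(X)\le\sum_{i\in X,\,j\notin X}\kappa_{ij}.
\]
A maximum spanning tree for $\kappa$ contains a heaviest edge of every cut.
\end{proof}

Fix such a tree. For each of its edges $\varepsilon$ let $I_\varepsilon$ be the set of steps $k$ for which $[\lambda^{k+1},\lambda^k]$ meets $[n^{-3}\kappa_\varepsilon,n^3\kappa_\varepsilon]$. This is an interval of steps, possibly empty.

\begin{lemma}\label{le:scales}
\begin{enumerate}
\item We have $\tau(I_\varepsilon)\le3+6\ln n$, and every step lies in some $I_\varepsilon$.
\item Let step $k$ be quiet and let $X=B\setminus B'$, where each of $B,B'$ is $\emptyset$, $V$, or a level set of $f^k$ or $f^{k+1}$. If $|s^k(X)|\ge1$, then $X$ contains an endpoint of a tree edge $\varepsilon$ with $k\in I_\varepsilon$.
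\end{enumerate}
\end{lemma}

\begin{proof}
For all steps of $I_\varepsilon$ except the first and the last, both $\lambda^k$ and $\lambda^{k+1}$ lie in $[n^{-3}\kappa_\varepsilon,n^3\kappa_\varepsilon]$. The bound on $\tau$ follows from $t_k\le\ln(\lambda^k/\lambda^{k+1})$. By Lemma \ref{le:tree}, every value of $\hat R/\hat S$ lies in some $[\kappa_\varepsilon/M,n^2\kappa_\varepsilon]$. So Lemma \ref{le:level}(d) shows that the $I_\varepsilon$ cover all steps.

A quiet step has $k\ge1$ and $\lambda^{k-1}\le2\lambda^k$. By Lemma \ref{le:level}(a), subadditivity, symmetry, and Lemma \ref{le:level}(b) for steps $k-1$ and $k$,
\[
\lambda^k/2\le\hat R(X)\le\hat R(B)+\hat R(B')\le2M\lambda^{k-1}\le2n^2\lambda^k .
\]
In particular $X\ne\emptyset,V$. The edge that Lemma \ref{le:tree} provides for $X$ thus satisfies $n^{-3}\kappa_\varepsilon\le\lambda^k\le n^3\kappa_\varepsilon$.
\end{proof}

\subsection{The RatioDCA for the ratio Cheeger cut and the ratio cut}

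For the ratio cut we call every quiet step \emph{shrinking}. For the ratio Cheeger cut a step is \emph{shrinking} if it is quiet, $P_{k+1}\subset P_k$ and $N_{k+1}\subset N_k$. We show that a run of shrinking steps is short unless many tree edges are at the current scale, and then that few steps are not shrinking.

\begin{lemma}\label{le:run}
An interval $J$ of shrinking steps that meets $I_\varepsilon$ for exactly $m$ tree edges $\varepsilon$ has at most $5m$ elements.
\end{lemma}

\begin{proof}
We may assume $J\ne\emptyset$, so that $m\ge1$.

For the ratio cut, let $k$ be the first step of $J$ and partition $V$ into the classes on which $f^k$ takes the same value. The vector $s^k$ takes distinct integer values on these classes. Hence Lemma \ref{le:scales} applies to all classes but at most one. So there are at most $2m+1$ classes, and $f^k$ has at most $2m$ level sets. Now let $k\in J$ be arbitrary. If $B\ne\emptyset,V$ is not a level set of $f^k$, then
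\[
\hat S(B)-s^k(B)=\sum_{i\in B,\,j\notin B}\big(1-\sign(f^k_i-f^k_j)\big)\ge1 .
\]
By Lemma \ref{le:level}(c), every level set of $f^{k+1}$ is therefore one of $f^k$. Some level set of $f^k$ has ratio at least $\lambda^k$, and by Lemma \ref{le:level}(b) it is not a level set of $f^{k+1}$. Each step of $J$ thus lowers the number of level sets, and $|J|\le2m$.

For the ratio Cheeger cut, let $k\in J$ and $s^{k+1}\ne s^k$. Then $P_k\setminus P_{k+1}$ or $N_k\setminus N_{k+1}$ is nonempty, and Lemma \ref{le:scales} applies to it. So $Z_{k+1}\setminus Z_k$ contains an endpoint of one of the $m$ edges. As $Z_k$ increases along $J$, there are at most $2m$ such steps. By Lemma \ref{le:level}(e), no two of the other steps are consecutive. Hence $|J|\le4m+1\le5m$.
\end{proof}

For the ratio Cheeger cut, Lemma \ref{le:level}(c) applied to $P_{k+1}$ and $\overline{N_{k+1}}$ gives
\begin{equation}\label{eq:D}
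D_k^+:=\sum_{i\in P_{k+1}}(1-s^k_i)\le M(t_k+t_{k+1}),\qquad
D_k^-:=\sum_{i\in N_{k+1}}(1+s^k_i)\le M(t_k+t_{k+1}).
\end{equation}
All terms of these sums are nonnegative. The difficulty is that $1-|\theta_k|$ can be as small as $O(1/n)$, so a vertex can enter $P_{k+1}$ or $N_{k+1}$ in a quiet step. To control such steps we follow the larger of the two sets. Put $a_k=\max\{|P_k|,|N_k|\}\ge1$, and call step $k$ \emph{calm} if it is quiet and $a_{k+1}=a_k$.

\begin{lemma}\label{le:calm}
For the ratio Cheeger cut the following holds.
\begin{enumerate}
\item Every interval $I$ contains $O(n\tau(I))$ steps that are not calm.
\item Let the steps $k,\dots,l$ be calm and put $a=a_k$. After changing the sign of all iterates if necessary, $N_k=\dots=N_{l+1}=:N$ and $|N|=a$. With $\rho=\hat R(N)/a$ we have
\begin{equation}\label{eq:anchor}
0<\lambda^j-\rho\le\frac{n}{2a}(\lambda^j-\lambda^{j+1})\qquad\text{for }k\le j\le l .
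\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|s^k(X)|\le\frac12\|s^k\|_1=a_k$ for all $X$, \eqref{eq:D} implies $a_{k+1}\le a_k+M(t_k+t_{k+1})$. The total increase of $a_k$ along $I$ is thus $O(n\tau(I))$, and the total decrease exceeds it by at most $n/2$. As $a_k$ is an integer, it changes $O(n\tau(I))$ times. This proves the first claim.

The vectors $-f^j$ also form a run of the algorithm, with $P_j$ and $N_j$ exchanged. So we may assume $|N_{l+1}|=a$, and we argue by backward induction. Let step $j$ be calm and $|N_{j+1}|=a$. Suppose that $v=a-|N_j|\ge1$. Then $|P_j|=a$, $b=n-2a\ge1$, $|Z_j|=b+v$ and $1+\theta_j=b/(b+v)$. At least $v$ vertices of $N_{j+1}$ lie outside $N_j$, so
\[
D_j^-\ge\frac{bv}{b+v}\ge\frac12 .
\]
This is impossible in a quiet step. Hence $|N_j|=a$ and $\theta_j\ge0$. Now any vertex of $N_{j+1}\setminus N_j$ would contribute at least $1$ to $D_j^-$, so $N_j=N_{j+1}$.

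The two inequalities in \eqref{eq:anchor} are Lemma \ref{le:level}(b) for $B=\overline N$ and Lemma \ref{le:level}(a) for $X=N$.
\end{proof}

\begin{lemma}\label{le:few}
For both balancing functions, every interval $I$ contains $O(M\tau(I))$ steps that are not shrinking.
\end{lemma}

\begin{proof}
For the ratio cut these are the steps that are not quiet. For the ratio Cheeger cut it suffices, by Lemma \ref{le:calm}, to show that an interval of calm steps contains at most three steps that are not shrinking. Let $k$ be the first such step and $l$ the last step of the interval. Take $N$, $a$ and $\rho$ from Lemma \ref{le:calm} and put $b=n-2a$.

As $N_{k+1}=N_k$, the set $P_{k+1}\setminus P_k$ is nonempty. By \eqref{eq:D} this forces $Z_k\ne\emptyset$ and $1-\theta_k\le1/8$. So $b\ge1$, and
\begin{equation}\label{eq:cost}
1-\theta_j=\frac{b}{|Z_j|}\ge\frac bn\qquad\text{for }k\le j\le l .
\end{equation}
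In particular $b\le n/8$. By \eqref{eq:anchor} for $j=k$,
\[
\lambda^{k+1}-\rho\le\Big(\frac{n}{2a}-1\Big)(\lambda^k-\lambda^{k+1})=\frac{b}{n-b}\,\lambda^kt_k .
\]
For $k<j<l$ we have $\rho<\lambda^{j+1}<\lambda^j\le\lambda^{k+1}$. Since $t_k\le1/8$, it follows that
\[
t_j\le\frac{\lambda^{k+1}-\rho}{\lambda^{k+1}}\le\frac{b}{n-b}\cdot\frac{t_k}{1-t_k}\le\frac{2bt_k}{n}.
\]
For $k<j<l-1$ we obtain $D_j^+\le4Mt_kb/n\le b/(2n)$. By \eqref{eq:cost} this implies $P_{j+1}\subset P_j$. So only the steps $k$, $l-1$ and $l$ can fail to be shrinking.
\end{proof}

We can now bound the total number of steps.

\begin{theorem}\label{th:strong}
Let $\hat R$ be a symmetric submodular function on $n$ vertices, for instance the cut function of a graph or hypergraph with arbitrary nonnegative weights. From every initialization, the RatioDCA of Section \ref{sec:level} stops at an eigenvector after
\begin{enumerate}
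\item $O(n^2\log n)$ steps for the ratio Cheeger cut;
\item $O(n^3\log n)$ steps for the ratio cut;
\item $O(n\log^2(nW))$ steps for the ratio Cheeger cut, if $\hat R$ takes values in $\{0,1,\dots,W\}$ with $W\ge1$. For unweighted graphs this is $O(n\log^2n)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $\nu_\varepsilon$ be the number of steps in $I_\varepsilon$ that are not shrinking. By Lemmas \ref{le:scales} and \ref{le:few}, $\nu_\varepsilon=O(M\log n)$. The interval $I_\varepsilon$ meets at most $\nu_\varepsilon+1$ maximal intervals of shrinking steps. We sum the bound of Lemma \ref{le:run} over these maximal intervals and use that the $n-1$ intervals $I_\varepsilon$ cover all steps. This gives
\[
K\le\sum_\varepsilon\nu_\varepsilon+5\sum_\varepsilon(\nu_\varepsilon+1)=O(nM\log n),
\]
which proves the first two claims.

For the third claim let $\Lambda=\ln(nW)$ and assume $K\ge2$. We have $\lambda^0\le W$. Since $\lambda^{K-1}>0$, Lemma \ref{le:level}(d) gives $\lambda^{K-2}>2/n$. Hence $\sum_kt_k=O(\Lambda)$. By Lemma \ref{le:calm} there are $O(n\Lambda)$ steps that are not calm, and therefore $O(n\Lambda)$ maximal intervals of calm steps.

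Consider such an interval $k,\dots,l$ with $a_k>n/4$. By \eqref{eq:anchor}, $\lambda^{j+1}-\rho\le\frac12(\lambda^j-\rho)$ along it. For $j<l$ we have $\lambda^{j+1}>\rho$, so Lemma \ref{le:level}(d) yields a value of $\hat R/\hat S$ in $(\rho,\lambda^j)$. This value and $\rho$ are fractions with denominators at most $n/2$, so $\lambda^j-\rho\ge4/n^2$. The interval thus has length $O(\Lambda)$, and all intervals of this kind together contain $O(n\Lambda^2)$ steps.

It remains to count the calm steps with $a_k\le n/4$. For every step $k$,
\[
s^{k+1}=\theta_{k+1}\one+(1-\theta_{k+1})\one_{P_{k+1}}-(1+\theta_{k+1})\one_{N_{k+1}},
\]
so \eqref{eq:D} gives
\begin{align*}
\|s^{k+1}-s^k\|^2+\|s^{k+1}\|^2-\|s^k\|^2&=2\ip{s^{k+1}-s^k}{s^{k+1}}\\
&=2(1-\theta_{k+1})D_k^++2(1+\theta_{k+1})D_k^-\le2n(t_k+t_{k+1}).
\end{align*}
Summing over $k$, we find $\sum_k\|s^{k+1}-s^k\|^2=O(n\Lambda)$. In a calm step with $a_k\le n/4$ we have $|\theta_k|,|\theta_{k+1}|\le1/2$. If $s^{k+1}\ne s^k$ in such a step, then some vertex moves between the sets $P$, $N$ and $Z$, and $\|s^{k+1}-s^k\|\ge1/2$. This happens $O(n\Lambda)$ times.

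Altogether $O(n\Lambda^2)$ steps have $s^{k+1}\ne s^k$. By Lemma \ref{le:level}(e), no two of the other steps are consecutive, so $K=O(n\Lambda^2)$.
\end{proof}

\begin{remark}
Theorems \ref{th:finite}, \ref{th:conv} and \ref{th:integer} hold for every choice of subgradients, while Theorem \ref{th:strong} uses the choice in Section \ref{sec:level}. By Proposition \ref{pr:path}, a bound independent of the weights is impossible for constant $c^k>0$. We do not know whether the exponents in Theorem \ref{th:strong} are optimal, or whether a polynomial bound independent of the weights holds for normalized cuts.
\end{remark}

\end{document}
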